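\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mP}{\mathbb{P}^1}
\newcommand{\mopt}{\mu_{\mathrm{opt}}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Close in the $\nu$-metric, far apart along paths]{On plants over $\A_+$ that are close in Vinnicombe's metric yet arbitrarily far apart along paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\A_+$ denote the ring of Laplace transforms of complex measures on $[0,\infty)$ with no singular continuous part. Rupp and Sasane compared two extensions of the $\nu$-metric to scalar stabilizable plants over $\A_+$, one intrinsic and one inherited from $H^\infty$. We compare the corresponding length metrics, in which paths run through plants over $\A_+$ and over $H^\infty$, respectively. Both induce the gap topology, and they are comparable, measured from the centre, on every $\nu$-ball whose radius is less than the optimal stability margin of the centre. This radius cannot be increased. Every larger ball about a pure delay plant contains, for each $k$, an explicit plant with $2k$ delays whose length distance from the centre is less than $\pi/2$ over $H^\infty$, but more than $(k-\frac12)\pi$ over $\A_+$. The margins of these plants are bounded below independently of $k$. The growth rate is optimal: the plants with $n$ given rationally independent delays form a set of diameter $n\pi/2+O(1)$.
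\end{abstract}

\maketitle

\section{Introduction}

In the {\em stabilization problem} over an integral domain $R$ of stable transfer functions, a plant $P$ in the field of fractions of $R$ is given. One looks for a controller $C$ such that all entries of
$$
H(P,C)=\begin{bmatrix}P\\1\end{bmatrix}(1-CP)^{-1}\begin{bmatrix}-C&1\end{bmatrix}
$$
lie in $R$. Since models are inexact, the controller should also work for plants near $P$. For rational plants, Vinnicombe \cite{Vin} measured nearness by the {\em $\nu$-metric}. Its value is the largest chordal distance between the two frequency responses if a winding number condition holds, and is $1$ otherwise.

For plants over $\A_+$, which may contain delays, there is an extension $d_{\A_+}$ from \cite{BalSas} and an extension $d_{H^\infty}$ from \cite{Sas}. Rupp and Sasane \cite{RupSas} found two plants with $d_{\A_+}<1=d_{H^\infty}$. They also concluded, by way of estimates involving the optimal stability margin $\mopt$, that both extensions give the gap topology. We ask how far this agreement between $\A_+$ and $H^\infty$ goes, and how large the disagreement can be.

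Distances that are cut off at $1$ cannot show a large disagreement, so we pass to lengths of paths. Paths of plants arise whenever a model is changed gradually and the controller has to follow. The two extensions assign the same length to a path, but the two rings admit different paths. This gives two metrics $\ell_{H^\infty}\le\ell_{\A_+}$ on the set $\mS(\A_+)$ of stabilizable plants; see Section~\ref{sec_recap}. Throughout, plants have one input and one output, and complex coefficients are allowed, as in \cite{RupSas}. Our main result is centred at the plant used there.

\begin{theorem}\label{thm_main}
Let $\phi,\psi>0$ with $\phi+\psi<\pi/2$, and let $P_1=(\cot\phi)e^{-s}$. For each $k\ge1$ there is a $P_2\in\mS(\A_+)$, which is a real rational function of $2k$ delays, with the following properties.
\begin{enumerate}
\item $\mopt(P_1)=\sin\phi$ and $\mopt(P_2)\ge c\sin2\psi$, where $c>0$ is an absolute constant.
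\item $d_{\A_+}(P_1,P_2)=\sin(\phi+\psi)$ and $\ell_{H^\infty}(P_1,P_2)=\phi+\psi$.
\item $\ell_{\A_+}(P_1,P_2)\ge k\pi-\phi-\psi$.
\item Let $P_1=Q_0,Q_1,\dots,Q_m=P_2$ be plants in $\mS(\A_+)$. If $d_{H^\infty}(Q_{j-1},Q_j)<1$ for all $j$, then $m\ge2k$. If each pair $Q_{j-1},Q_j$ has a common stabilizing controller in $\mS(\A_+)$, then $m\ge k$.
\end{enumerate}
\end{theorem}

So no finite function of $d_{\A_+}$, $\ell_{H^\infty}$ and lower bounds for both margins dominates $\ell_{\A_+}$. In (3) and (4) the intermediate plants are arbitrary, and may use further delays. The last claim also contrasts with $H^\infty$, over which any two stabilizable plants have a common controller, by Treil's theorem \cite{Tre}.

The example is optimal in two respects. First, $\psi$ may be arbitrarily small, whereas no such example exists at a distance less than $\mopt(P_1)$.

\begin{theorem}\label{thm_local}
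Let $P_1,P_2\in\mS(\A_+)$ and $\phi=\arcsin\mopt(P_1)$. Suppose that $d_{\A_+}(P_1,P_2)<\sin\phi$ or that $\ell_{H^\infty}(P_1,P_2)<\phi$. Then, with $\theta=\theta(P_1,P_2)$ as in \eqref{eq_theta},
$$
\theta\le\ell_{H^\infty}(P_1,P_2)\le\ell_{\A_+}(P_1,P_2)\le\frac{\sin(\phi+\theta)}{\sin(\phi-\theta)}\tan\theta .
$$
In particular, both length metrics induce the gap topology on $\mS(\A_+)$.
\end{theorem}

Second, the rate of $\pi/2$ per delay is exact. For a subgroup $\Lambda$ of $\R$, let $\mS_\Lambda$ consist of the plants having a coprime factorization over $\A_+$ with all point delays in $\Lambda$. The $L^1$ parts of the factors are unrestricted.

\begin{theorem}\label{thm_diam}
If $\Lambda\cong\Z^n$ with $n\ge1$, then
$$
\lfloor n/2\rfloor\,\pi\le\sup_{P_1,P_2\in\mS_\Lambda}\ell_{\A_+}(P_1,P_2)\le(n+3)\pi/2 .
$$
\end{theorem}

Brinsmead and Anderson \cite{BriAnd} studied the existence of paths in the $\nu$-metric between real rational plants. The closest precedent known to us for unbounded length is due to Phillips. He showed that homotopic projections in $C^*$-algebras can be arbitrarily far apart along paths \cite{Phi}, and gave lower bounds, growing with $\dim X$, for factorizations of matrix functions on $X$ \cite{Phi2}. The relation between the length of loops and the degree of homology classes goes back to Morse theory; see also Gromov \cite{Gro}. High-dimensional tori are known to force infinite stable rank in almost periodic algebras \cite{MorRup}, and classes in $H^2$ of the Bohr compactification occur in the theory of almost periodic divisors \cite{FavRas}. We draw on these ideas. The additional tasks here are to realize the obstruction by holomorphic plants that are close and uniformly robustly stabilizable, and to keep the nearly shortest paths holomorphic.

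Section~\ref{sec_example} contains the example, and Section~\ref{sec_upper} the two upper bounds.

\section{Recap of the $\nu$-metrics, and the two length metrics}\label{sec_recap}

\subsection{The notation $\A_+$, $\mS(R)$, $G$, $K$}

The Banach algebra $\A_+$ consists of the functions
$$
F(s)=\widehat{f_a}(s)+\sum_jf_je^{-st_j}\qquad(\re s\ge0)
$$
with $f_a\in L^1(0,\infty)$, $(f_j)\in\ell^1$ and point delays $t_j\ge0$. The sum is the {\em almost periodic part} $F_{AP}$. Allowing $f_a\in L^1(\R)$ and $t_j\in\R$ gives an algebra $\A$ on $i\R$, in which every element bounded away from zero is invertible. Hardy spaces refer to the right half plane.

Let $R$ be $\A_+$ or $H^\infty$. A column $V=(N,D)^\top\in R^2$ is {\em coprime} if $N$ and $D$ generate the unit ideal. The set $\mS(R)$ consists of the quotients $P=N/D$ of coprime columns with $D\ne0$. Each such $P$ has a {\em normalized} coprime column $G$, meaning that $|G|=1$ on $i\R$; see \cite[\S2.4]{RupSas}. For a controller $C=X/Y$ in normalized form, $K=(Y,X)^\top$. For any column $V=(N,D)^\top$ we put
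$$
\widetilde V=\begin{bmatrix}-D&N\end{bmatrix},\qquad V^\perp=(-\overline D,\overline N)^\top .
$$
Thus $\widetilde VV'=\det[V,V']$. The adjoint $V^*$ is always taken pointwise.

Give the projective line $\mP$ the metric $\angle(v,v')=\arccos\frac{|v^*v'|}{|v||v'|}$. It is a round sphere in which antipodal points are at distance $\pi/2$. A curve $[v_t]$ has speed
\begin{equation}\label{eq_speed}
|\det[v_t,\dot v_t]|/|v_t|^2 .
\end{equation}
For two plants, set
\begin{equation}\label{eq_theta}
\theta(P_1,P_2)=\operatorname*{ess\,sup}_{y\in\R}\angle(G_1(iy),G_2(iy))=\arcsin\|\widetilde G_2G_1\|_\infty .
\end{equation}

\subsection{The distances $d_{\A_+}$, $d_{H^\infty}$ and $d_g$}

Each of $d_{\A_+}$ and $d_{H^\infty}$ equals $\sin\theta(P_1,P_2)$ if a condition on $G_1^*G_2$ holds, and equals $1$ otherwise.

For $d_{\A_+}$, the function $G_1^*G_2$ must be invertible in $\A$ with index $(0,0)$. The index of an invertible $F$ consists of the average winding number of $F_{AP}$ and the winding number of $F/F_{AP}$. It is constant along paths of invertible elements.

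For $d_{H^\infty}$, the function $G_1^*G_2$ must be bounded away from zero on the open half plane outside some compact subset, with winding number zero along circles surrounding that subset.

The gap $d_g(P_1,P_2)$ is the norm of the difference of the orthogonal projections onto the graphs $G_1H^2$ and $G_2H^2$. The margin $\mu_{P,C}$ is $\|H(P,C)\|_\infty^{-1}$ if $C$ stabilizes $P$ over $\A_+$, and $0$ otherwise. Its supremum over $C\in\mS(\A_+)$ is $\mopt(P)$. We use three known facts.

\begin{itemize}
\item[(F1)] A column $V\in\A_+^2$ is coprime if and only if $\inf_{\re s\ge0}|V(s)|>0$; see \cite{CalDes}.
\item[(F2)] For $P,C\in\mS(\A_+)$, $C$ stabilizes $P$ if and only if $\widetilde KG$ is invertible in $\A_+$. In that case $\mu_{P,C}=\inf_{i\R}|\widetilde KG|$, and $C$ stabilizes every $Q$ with $d_{\A_+}(P,Q)<\mu_{P,C}$ \cite[\S4]{BalSas}.
\item[(F3)] On $\mS(\A_+)$, the metrics $d_{\A_+}$ and $d_g$ give the same topology, and $d_g(P_1,P_2)=\inf\|G_1-G_2q\|_\infty$, the infimum being over the invertible $q\in\A_+$ \cite[Theorem~1.1, Proposition~4.9]{Sas0}.
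\end{itemize}

\subsection{The metrics $\ell_{\A_+}$ and $\ell_{H^\infty}$}

\begin{definition}
A {\em path} in $\mS(R)$ is a gap-continuous map $t\mapsto Q_t$ on a compact interval. Its {\em length} is the supremum of $\sum_j\theta(Q_{t_{j-1}},Q_{t_j})$ over all partitions. The infimum of the lengths of the paths in $\mS(R)$ from $P_1$ to $P_2$ is denoted by $\ell_R(P_1,P_2)$.
\end{definition}

By (F3) and the maximum principle, plants in $\mS(\A_+)$ satisfy
\begin{equation}\label{eq_pointwise}
\sup_{\re s\ge0}\sin\angle(G_1(s),G_2(s))\le d_g(P_1,P_2)\Big/\inf_{\re s\ge0}|G_1(s)| .
\end{equation}
So a path in $\mS(\A_+)$ is also continuous for the supremum of $\angle$ over the half plane. For neighbours in a fine partition, it follows that $d_{\A_+}=d_{H^\infty}=\sin\theta$. Hence our length is the limit of the partition sums of either distance. In particular, $d_{\A_+}\le\ell_{\A_+}$.

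A piecewise $C^1$ curve of coprime columns $V_t\in R^2$ gives a path. Its length is at most the integral of the supremum over $i\R$ of the speed \eqref{eq_speed}. When $R=\A_+$, it does no harm if some intermediate denominators vanish identically. Indeed, the rectifiable curve $[V_t(0)]$ is nowhere dense, so a constant unitary matrix close to $I$ makes all denominators nonzero at $s=0$. The end points can then be restored at arbitrarily small cost.

\begin{remark}
The example in \cite{RupSas} is the pair $\pm(\cot\phi)e^{-s}$ with $\phi<\pi/4$, for which $d_{\A_+}=\sin2\phi$ and $d_{H^\infty}=1$. This discrepancy is invisible to lengths, since the path $e^{it}(\cot\phi)e^{-s}$, $0\le t\le\pi$, has length $\frac\pi2\sin2\phi$. Moreover, its midpoint has $d_{H^\infty}$-distance $(\sin2\phi)/\sqrt2$ from both ends, because the relevant products $G_1^*G_2$ have real part $\sin^2\phi$. For small $\phi$ this violates the triangle inequality. We therefore call $d_{H^\infty}$ a distance rather than a metric, and use only its definition.
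\end{remark}

\section{An example of $P_1,P_2$ for which $\ell_{\A_+}$ is much larger than $\ell_{H^\infty}$}\label{sec_example}

Choose $\tau_1,\dots,\tau_{2k}\in(0,1]$, linearly independent over $\mathbb Q$, such that $\tau_2+\tau_4+\dots+\tau_{2k}=1$. Put
$$
\sigma_j=4^{-j},\qquad a_j=e^{-\tau_j\sigma_j},\qquad z_j=e^{-\tau_js},\qquad b_j=\frac{z_j-a_j}{1-a_jz_j},
$$
$$
z=z_2z_4\cdots z_{2k}=e^{-s},\qquad B=b_2b_4\cdots b_{2k},\qquad D=b_1b_3\cdots b_{2k-1}.
$$
Each $b_j\in\A_+$ is inner, with simple zeros at $\sigma_j+2\pi i\Z/\tau_j$. The plants are
$$
P_1=(\cot\phi)z,\quad P_2=(\cot\psi)\frac BD,\qquad
G_1=\begin{bmatrix}z\cos\phi\\\sin\phi\end{bmatrix},\quad
G_2=\begin{bmatrix}B\cos\psi\\D\sin\psi\end{bmatrix}.
$$
Thus $P_2$ has constant gain, and its $k$ vertical chains of poles alternate with its $k$ chains of zeros. This alternation is the source of the obstruction.

\subsection{The margins}

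Let $x=\re s>0$. Since $e^{-u}(\sinh u)/u$ is decreasing,
$$
|b_j(s)|\ge|b_j(x)|=\frac{\sinh(\tau_j|x-\sigma_j|/2)}{\sinh(\tau_j(x+\sigma_j)/2)}\ge e^{-\sigma_j}\frac{|x-\sigma_j|}{x+\sigma_j}.
$$
Let $j_0$ minimize $|\log(x/\sigma_j)|$. Then $|\log_4(x/\sigma_j)|\ge|j-j_0|-\frac12$, and so
\begin{equation}\label{eq_delta}
\prod_{j\ne j_0}|b_j(s)|\ge\delta_0:=e^{-1/3}\prod_{m\ge1}\Big(\frac{4^m-2}{4^m+2}\Big)^2>0 .
\end{equation}
Hence $\max(|B|,|D|)\ge\delta_0$. By (F1), $G_1$ and $G_2$ are normalized coprime columns.

The controller $0$ gives $P_1$ the margin $\sin\phi$. For any stabilizing controller, the maximum principle for $(\widetilde KG_1)^{-1}$ gives $\mu_{P_1,C}\le\inf_s|G_1(s)|=\sin\phi$. Thus $\mopt(P_1)=\sin\phi$.

Carleson's corona theorem \cite[Chapter~VIII]{Gar} gives $X,Y\in H^\infty$ with $XB+YD=1$ and $|X|^2+|Y|^2\le c_0^2$, where $c_0$ depends only on $\delta_0$. We move this solution into $\A_+$ by Bochner--Fej\'er averaging. Let $\mathcal F$ be a product Fej\'er kernel on $\T^{2k}$. By Montel's theorem, the averages
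$$
\frac1{2T}\int_{-T}^T\mathcal F(e^{-i\tau_1y},\dots,e^{-i\tau_{2k}y})\,X(s+iy)\,dy
$$
and their analogues for $Y$ converge along a sequence $T\to\infty$, separately for each monomial of $\mathcal F$. Call the limits $X'$ and $Y'$. A monomial $e^{i\lambda y}$ contributes a bounded holomorphic function $g$ with $g(s+iy)=e^{-i\lambda y}g(s)$. This is a multiple of $e^{-\lambda s}$, and it is zero if $\lambda<0$. Hence $X',Y'\in\A_+$.

As $\mathcal F\ge0$ has mean $1$, we have $|X'|^2+|Y'|^2\le c_0^2$. The functions $B,D$ are uniformly continuous in $(z_1,\dots,z_{2k})$ on the closed polydisc. By equidistribution, a kernel of sufficiently high order therefore gives $|X'B+Y'D-1|\le\frac12$ on the half plane. Also $Y'\ne0$, since $B$ has zeros. By (F1) and (F2), the controller $-(\tan\psi)X'/Y'$ stabilizes $P_2$ with margin at least $\min(\sin\psi,\cos\psi)/(2c_0)$. This proves Theorem~\ref{thm_main}(1).

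\subsection{The $\nu$-distance, and a short path over $H^\infty$}

Write
\begin{equation}\label{eq_f}
f:=G_1^*G_2=\overline zB\cos\phi\cos\psi+D\sin\phi\sin\psi .
\end{equation}
When all $|z_j|=1$, the first term has the larger modulus, because $\phi+\psi<\pi/2$. Shrinking the second term to $0$, and then all the $a_j$ to $0$, deforms $f$ to a constant through invertible functions. So its index is $(0,0)$. Next,
$$
\widetilde G_2G_1=B\sin\phi\cos\psi-zD\cos\phi\sin\psi .
$$
On $i\R$, the function $zD/B$ is unimodular with nonzero average winding number, so it takes the value $-1$. Hence $\theta(P_1,P_2)=\phi+\psi$ and $d_{\A_+}(P_1,P_2)=\sin(\phi+\psi)$.

Let $\mathcal Z$ be the zero set of $B$. By \eqref{eq_delta} and the periodicity of each $b_j$, we have $\inf_{\mathcal Z}(\re s)|B'(s)|>0$. Carleson's interpolation theorem \cite[Chapter~VII]{Gar} then says that every bounded function on $\mathcal Z$ extends to an element of $H^\infty$. Since $\delta_0\le|D|\le1$ on $\mathcal Z$, there is a $g\in H^\infty$ with $e^g=D$ on $\mathcal Z$. The holomorphic function $q=(D-e^g)/B$ is bounded, by the maximum principle, because $|B|$ is bounded below outside small disjoint discs about $\mathcal Z$.

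Let $B_t$ be $B$ with each $a_j$ replaced by $ta_j$, so that $B_0=z$. For small $\varepsilon>0$, traverse in turn the following coprime pairs over $H^\infty$:
$$
\begin{array}{ll}
(z,\ t),&t\text{ from }\tan\phi\text{ to }\varepsilon,\\
(B_t,\ \varepsilon),&t\text{ from }0\text{ to }1,\\
(B,\ \varepsilon(e^{tg}+tBq)),\quad&t\text{ from }0\text{ to }1,\\
(B,\ tD),&t\text{ from }\varepsilon\text{ to }\tan\psi .
\end{array}
$$
By \eqref{eq_speed}, their lengths are at most $\phi$, $O(\varepsilon)$, $O(\varepsilon)$ and $\psi$. As $\ell_{H^\infty}\ge\theta$, Theorem~\ref{thm_main}(2) follows. Only the third leg leaves $\A_+$.

\subsection{A cohomology class that bounds length}

We use integer coefficients. Let
$$
E=\C^2\setminus\{0\},\quad \mathbf e=(1,0)^\top,\quad O=\{v\in E:v_1\ne0\},\quad O'=\{v\in E:v_2\ne0\}.
$$
Since $O$ is homotopy equivalent to a circle, $H^3(E,O)\cong H^3(E)\cong\Z$. Fix a generator $u$. For a space $X$, let $CX$ be the cone $X\times[0,1]/X\times\{0\}$, with base $X=X\times\{1\}$. The coboundary $\delta:H^2(X)\to H^3(CX,X)$ is an isomorphism. For a map $v:(CX,X)\to(E,O)$, define
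$$
\omega(v)=\delta^{-1}v^*u\in H^2(X).
$$
This class is natural in $X$ and invariant under homotopies of maps of pairs. As $CX$ is contractible, it does not change when $v$ is multiplied by a nowhere vanishing scalar function.

Now let $\gamma:X\times[0,1]\to\mP$ be a continuous family of paths that start at $[\mathbf e]$ and do not end at its antipode. A lift to $E$ starting at $\mathbf e$ is a map $(CX,X)\to(E,O)$. Its class $\omega(\gamma)$ is independent of the lift. By homotopy lifting, it is invariant under homotopies of such families.

\begin{lemma}\label{lem_length}
Let $X$ be compact. Suppose that $t\mapsto\gamma(\cdot,t)$ is a loop in $C(X,\mP)$, based at the constant $[\mathbf e]$, of length less than $k\pi$ in the uniform metric. Then $\omega(\gamma)^k=0$.
\end{lemma}

\begin{proof}
Cut the loop into $2k$ arcs of length less than $\pi/2$. Points of $\mP$ that are not antipodal are joined by a unique shortest geodesic, which depends continuously on them. Replacing a growing initial part of each arc by this geodesic deforms $\gamma$ to a family of geodesic polygons. So $\omega(\gamma)$ is the pullback of a class on the space of all such polygons,
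$$
\mathcal Y=\{(q_1,\dots,q_{2k-1})\in(\mP)^{2k-1}:q_j\ne q_{j-1}^\perp\text{ for }1\le j\le2k\},
$$
where $q_0=q_{2k}=[\mathbf e]$.

Replace $q_j$ by $q_j^\perp$ for odd $j$. This identifies $\mathcal Y$ homeomorphically with the complex manifold defined by $q_j\ne q_{j-1}$ for all $j$. The $2k$ projections of $\C^2$ onto $q_j$ along $q_{j-1}$ embed that manifold properly and holomorphically in $\C^{8k}$. By the Andreotti--Frankel theorem \cite[Theorem~7.2]{Mil}, a closed complex submanifold of a complex vector space, of complex dimension $d$, has the homotopy type of a CW complex of dimension at most $d$. Here $d=2k-1$, so $H^{2k}(\mathcal Y)=0$.
\end{proof}

\subsection{The class of the example}

Regard $G_1$ and $G_2$ as functions of $(\zeta,t)\in C\T^{2k}$ by setting $z_j=\zeta_jt^{\tau_j}$. Put $t_j=e^{-\sigma_j}$, so that $t_1<\dots<t_{2k}$. The function $b_j$ vanishes exactly where $\zeta_j=1$ and $t=t_j$. As a function of $\zeta_j$, it has winding number $1$ for $t>t_j$, and $0$ for $t<t_j$. In particular, $G_1$ and $G_2$ vanish nowhere. Set
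\begin{equation}\label{eq_v}
U=\begin{bmatrix}G_1^*\\\widetilde G_1\end{bmatrix}=\begin{bmatrix}\overline z\cos\phi&\sin\phi\\-\sin\phi&z\cos\phi\end{bmatrix},\qquad v=UG_2 .
\end{equation}
The first entry of $v$ is the function $f$ of \eqref{eq_f}, so $v$ maps $(C\T^{2k},\T^{2k})$ to $(E,O)$. Let $x_j\in H^1(\T^{2k})$ be the class of $\zeta_j$.

\begin{lemma}\label{lem_class}
We have $\omega(v)=\sum_{1\le p\le q\le k}\pm x_{2p-1}x_{2q}$ for some choice of signs. Consequently $\omega(v)^k=\pm k!\,x_1x_2\cdots x_{2k}$.
\end{lemma}

\begin{proof}
Shrink the lower right entry of $U$ to $0$. The determinant stays positive and the first row is unchanged. So we may replace $v$ by $v'=(f,B)^\top$.

Fix $i<j$, and let $S$ be the $2$-torus on which $\zeta_l=-1$ for all $l\ne i,j$. Up to sign, the coefficient of $x_ix_j$ is the degree $v'_*[CS]\in H_3(E,O)\cong\Z$. Now $v'$ maps $S$ into $O\cap O'=\C^*\times\C^*$, where $\C^*=\C\setminus\{0\}$. Its first entry is null-homotopic there, by the deformation following \eqref{eq_f}. Hence $v'_*[S]=0$ in $H_2(O\cap O')$, and the class $v'_*[CS]\in H_3(E,O\cap O')$ comes from $H_3(E)$. We may therefore read off the degree in $H_3(E,O')$ instead.

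By excision, this degree is a sum of contributions from the zero set of $B$ in $CS$. That set consists of the circles $\{\zeta_l=1,\ t=t_l\}$ with $l\in\{i,j\}$ even. Take a thin solid torus about such a circle. On it $f$ has no zeros, and $B$ winds $\pm1$ times along a meridian. The contribution is thus, up to sign, the winding number of $f$ along the circle, where $f=D\sin\phi\sin\psi$.

For $l=i$ the circle is parametrized by $\zeta_j$, and $D$ does not wind, since $t_i<t_j$. For $l=j$ it is parametrized by $\zeta_i$, and $D$ winds once if $i$ is odd and not at all if $i$ is even. So the coefficient is $\pm1$ if $i$ is odd and $j$ is even, and is $0$ otherwise.

The resulting $k\times k$ matrix of coefficients, indexed by $(p,q)$, is triangular with determinant $\pm1$. This gives the formula for $\omega(v)^k$.
\end{proof}

\subsection{There is no short path over $\A_+$}

\begin{proposition}\label{prop_chain}
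Let $G_1=V_0,V_1,\dots,V_m=G_2$, where each $V_j$ is a coprime column over $\A_+$ or the complex conjugate of one. Suppose that for some $\alpha<\pi/2$ and all $j$, we have $\angle(V_{j-1}(s),V_j(s))\le\alpha$ for $\re s\ge0$ outside a bounded set. Then
$$
\sum_{j=1}^m\sup_{y\in\R}\angle(V_{j-1}(iy),V_j(iy))\ge k\pi-\phi-\psi .
$$
\end{proposition}

\begin{proof}
Suppose that the sum is smaller. Choose $y_l\to\infty$ such that $e^{-i\lambda y_l}\to1$ for each of the countably many point delays $\lambda$ that occur. By the Riemann--Lebesgue lemma, $V_j(s+iy_l)\to(V_j)_{AP}(s)$. So the almost periodic parts are bounded away from zero, satisfy the angle condition on the whole half plane, and give a sum that is no larger. We truncate the series of the intermediate columns to finite sums, so accurately that the lower bounds and the strict inequalities persist.

The remaining delays and the $\tau_j$ generate a finitely generated group $\Gamma\subset\R$. Its dual $X$ is a torus, with cohomology ring $\bigwedge\Gamma$. Send $s=x+iy$ to $(\chi_y,e^{-x})\in CX$, where $\chi_y(\lambda)=e^{-i\lambda y}$. By Kronecker's theorem, the half plane has dense image in $CX$, and $i\R$ has dense image in $X$. All the columns extend continuously to $CX$, with $e^{-\lambda s}$ becoming $\chi(\lambda)t^\lambda$, and they obey the same bounds there.

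The matrix $U$ in \eqref{eq_v} is pointwise a positive multiple of a unitary matrix, and $[UG_1]=[\mathbf e]$. Joining the successive points $[UV_j]$ by shortest geodesics gives a homotopy $h:CX\times[0,1]\to\mP$ from $[\mathbf e]$ to $[v]$. Let $\gamma$ be its restriction to $X\times[0,1]$, and let $\hat h$ be a lift of $h$ starting at $\mathbf e$. The three maps
$$
(\chi,t)\longmapsto\quad\hat h((\chi,1),t),\qquad\hat h((\chi,t),t),\qquad\hat h((\chi,t),1)
$$
on $CX$ are homotopic relative to $X$, by linear interpolation in one argument at a time. The first is a lift of $\gamma$, and the last is a scalar multiple of $v$. Thus $\omega(\gamma)=\omega(v)$. Pulling back Lemma~\ref{lem_class} along $\chi\mapsto(\chi(\tau_j))_j$ gives
$$
\omega(\gamma)^k=\pm k!\,\tau_1\wedge\dots\wedge\tau_{2k}\ne0,
$$
because the $\tau_j$ are rationally independent.

Finally, close each path of $\gamma$ by the shortest geodesic back to $[\mathbf e]$. These geodesics have length at most $\phi+\psi<\pi/2$, so they avoid the antipode of $[\mathbf e]$, and $\omega(\gamma)$ is unchanged. The resulting loop in $C(X,\mP)$ has length less than $k\pi$. This contradicts Lemma~\ref{lem_length}.
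\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(3) and (4)]
By \eqref{eq_pointwise}, a fine partition of any path in $\mS(\A_+)$ from $P_1$ to $P_2$ satisfies the hypothesis of Proposition~\ref{prop_chain}. This gives (3).

A chain with $d_{H^\infty}(Q_{j-1},Q_j)<1$ satisfies the hypothesis by the definition of $d_{H^\infty}$. Hence $m\pi/2>k\pi-\pi/2$, that is, $m\ge2k$.

Suppose instead that $C_j$ stabilizes $Q_{j-1}$ and $Q_j$. Insert the column $\widetilde K_j^*$ between the columns of these two plants. By (F2), the hypothesis holds for the resulting chain of $2m$ steps. Hence $m\pi>k\pi-\pi/2$, that is, $m\ge k$.
\end{proof}

\begin{remark}
Closeness in the gap metric does not help. The proofs of (1), (3) and (4) remain valid when $z$ is replaced by $B$ in $P_1$ and $G_1$. For that pair, (F3) with $q=\cos\phi/\cos\psi$ gives $d_g(P_1,P_2)\le\sin\phi+\cos\phi\tan\psi$.
\end{remark}

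\section{Upper bounds for $\ell_{\A_+}$}\label{sec_upper}

In this section $P_1$ and $P_2$ again denote arbitrary plants in $\mS(\A_+)$.

\subsection{Equivalence within the stability margin}

\begin{proof}[Proof of Theorem~\ref{thm_local}]
Only the last inequality needs proof. Choose $C$ with $\mu_{P_1,C}=\sin\phi'$, where $\phi'\le\phi$ is so close to $\phi$ that the hypothesis holds with $\phi'$ in place of $\phi$. In particular $\theta<\phi'$.

We claim that $C$ stabilizes $P_2$. Under the first hypothesis this is (F2). Under the second, take a path in $\mS(H^\infty)$ from $P_1$ to $P_2$ of length $l<\phi'$. Along it, $|\widetilde KG|=\sin\angle(K,G)\ge\sin(\phi'-l)$ almost everywhere on $i\R$. So the operators $\widetilde K:GH^2\to H^2$ are uniformly bounded below. The graphs vary continuously and the first operator is onto, so all of them are onto. Thus $\widetilde KG_2$ is invertible in $H^\infty$. As in \cite{RupSas}, (F1) makes it invertible in $\A_+$.

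Put $J=-K/(\widetilde KG_1)$. Then $\det[G_1,J]=1$, and $\det[G_2,J]$ is invertible. So $P_2$ is represented by $G_1+hJ$ for some $h\in\A_+$, and all the columns $G_1+thJ$ are coprime. On $i\R$ we have $J=rG_1+G_1^\perp$ with $|r|\le\cot\phi'$. In the orthonormal basis $G_1,G_1^\perp$, the line $[G_1+thJ]$ has the affine coordinate
$$
\Delta_t=\frac{th}{1+trh}=\frac{t\Delta_1}{1-(1-t)r\Delta_1},\qquad\text{where }|\Delta_1|\le\tan\theta .
$$
With $\kappa=\tan\theta\cot\phi'<1$, its speed is at most
$$
|\dot\Delta_t|=\frac{|\Delta_1||1-r\Delta_1|}{|1-(1-t)r\Delta_1|^2}\le\frac{(1+\kappa)\tan\theta}{(1-(1-t)\kappa)^2}.
$$
The integral of this bound over $[0,1]$ is
$$
\frac{1+\kappa}{1-\kappa}\tan\theta=\frac{\sin(\phi'+\theta)}{\sin(\phi'-\theta)}\tan\theta .
$$
Now let $\phi'\to\phi$. The assertion about topologies follows from this estimate, the inequality $d_{\A_+}\le\ell_{\A_+}$, and (F3).
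\end{proof}

\subsection{Shortening a family of paths on the sphere}

For Theorem~\ref{thm_diam}, we first shorten the motion of the frequency response without regard to holomorphy. The tool is a parametrized form of a classical consequence of Morse theory.

\begin{lemma}\label{lem_morse}
Let $Z$ be a compact metric space of covering dimension at most $n$, and let $L>(n+1)\pi/2$. Every continuous $\gamma:Z\times[0,1]\to\mP$ is homotopic, relative to $Z\times\{0,1\}$, to a family of $L$-Lipschitz paths.
\end{lemma}

\begin{proof}
We may lose an arbitrarily small $\eta>0$ in the Lipschitz constant, a number of times that depends only on $n$.

{\em Fixed end points.} Let $0<\angle(p,q)<\pi/2$. Consider a family of paths from $p$ to $q$, indexed by a ball of dimension at most $n$, which is $L$-Lipschitz over the boundary of the ball. We claim that it can be made $(L+\eta)$-Lipschitz by a homotopy relative to that boundary.

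A geodesic from $p$ to $q$ of length $l$ has Morse index $\lfloor2l/\pi\rfloor$, which exceeds $n$ if $l\ge L$. By \cite[\S\S16--17]{Mil}, the space of piecewise smooth paths from $p$ to $q$ is therefore obtained, up to homotopy, from the paths of energy at most $L^2$ by attaching cells of dimension greater than $n$. Replace the given paths by finely inscribed geodesic polygons. Then deform the family, relative to the boundary, into paths of energy at most $L^2$, and hence of length at most $L$. Lastly, reparametrize each path proportionally to its arc length plus $\eta t$.

Over the boundary, the first and last operations are homotopies through $(L+\eta)$-Lipschitz paths. (For the last one, interpolate linearly between the old and the new parameter.) Inserting these homotopies in a collar proves the claim.

{\em Moving end points.} Suppose the end points of a family are to be moved continuously by a sufficiently small amount. This can be done by the rotations $\exp((1-t)A_0+tA_1)\in SU(2)$, where $\exp A_0$ and $\exp A_1$ are the shortest rotations that produce the required moves. The operation is invertible, and it changes Lipschitz constants by at most $\eta$.

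It follows that we may replace $\gamma$ by a uniformly close family. Take a partition of unity subordinate to a fine finite cover of $Z$ of multiplicity at most $n+1$. Use it to average sample paths in $\R^3\supset\mP$, and project back to the sphere. The new family factors through the nerve of the cover. So we may assume that $Z$ is a finite polyhedron of dimension at most $n$.

Triangulate $Z$ so finely that the end points are almost constant on each simplex, and proceed by induction over the skeleta. On each simplex, rotate the end points to a fixed pair $p,q$ as above, apply the claim, and rotate back. Each dimension costs at most $3\eta$.
\end{proof}

\subsection{Restoring holomorphy}

Let $\Lambda\cong\Z^n$. Write $\A^\Lambda$ and $\A_+^\Lambda$ for the subalgebras with all point delays in $\Lambda$. The uniform closure of $\A^\Lambda$ on $i\R$ is the sum of $C_0(\R)$ and the almost periodic functions with spectrum in $\Lambda$. It equals $C(Z)$, where $Z$ is a metrizable compactification of $\R$ with remainder $\T^n$. By the countable sum theorem, $\dim Z=n$.

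A {\em path of discs} is a family of polynomials in an auxiliary variable $w$,
$$
F_t(w)=V_t+\sum_{j=1}^mw^j\Psi_{t,j},
$$
such that $V_t\in(\A_+^\Lambda)^2$ is coprime, $\Psi_{t,j}\in C(Z)^2$, all coefficients are piecewise $C^1$ in $t$, and $F_t$ has no zeros on $Z\times\{|w|\le1\}$. Its {\em cost} is
$$
\int\max_{Z\times\T}\frac{|\det[F_t,\dot F_t]|}{|F_t|^2}\,dt .
$$
The next lemma adapts a familiar device for analytic discs, namely the substitution of a rapidly rotating function for $w$; compare \cite{ForGlo}.

\begin{lemma}\label{lem_disc}
Suppose that a path of discs begins and ends with columns that are independent of $w$ and represent $P_1$ and $P_2$. Then $\ell_{\A_+}(P_1,P_2)$ is at most its cost.
\end{lemma}

\begin{proof}
The transforms of compactly supported measures in $\A^\Lambda$ are dense in $C(Z)$. Approximate each curve $\Psi_{t,j}$, together with its derivative, by a polygonal curve whose vertices are such transforms, keeping the end values $0$. This preserves the absence of zeros and changes the cost arbitrarily little. All the measures are now supported in one interval $[-a,a]$. So the $\Psi_{t,j}$ are entire, and they and their $s$-derivatives are $O(e^{a\re s})$ on the half plane.

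For $\lambda>a$, substituting $w=e^{-\lambda s}$ gives a curve in $\A_+^2$. By uniform continuity, there is a $\sigma>0$, independent of $\lambda$, such that $|F_t|$ is bounded below for $0\le\re s\le\sigma$ and $|w|\le1$. For $\re s\ge\sigma$, the substituted column differs from $V_t$ by $O(e^{-(\lambda-a)\sigma})$. By (F1), all the columns are coprime when $\lambda$ is large. Since $|e^{-\lambda s}|=1$ on $i\R$, the length of this path is at most the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_diam}]
For the lower bound, let $k=\lfloor n/2\rfloor\ge1$. Choose $2k$ independent positive elements of $\Lambda$, giving the larger ones the even labels. Rescaling $s$ preserves lengths, so we may assume that they satisfy the conditions of Section~\ref{sec_example}. Now let $\phi,\psi\to0$ in Theorem~\ref{thm_main}(3).

For the upper bound, fix $L>(n+1)\pi/2$ and $\eta>0$.

{\em Step 1: some path.} If $V$ is coprime, then $V(\cdot+\sigma)$, $0\le\sigma\le\infty$, is a norm-continuous curve of coprime columns ending at a nonzero constant. So the coprime columns form a connected open subset of $(\A_+^\Lambda)^2$. Let $V_t$, $0\le t\le1$, be a polygonal curve in this set, where $V_0$ represents $P_1$ and $V_1$ represents $P_2$.

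{\em Step 2: a short motion on the boundary.} Apply Lemma~\ref{lem_morse} to $\gamma^0=[V_t]$ on $Z$. Sample the resulting homotopy to get families $\gamma^0,\gamma^1,\dots,\gamma^m$ with the same end points, such that $m$ is odd, consecutive families are within $\pi/4$ of each other, and $\gamma^m$ is $L$-Lipschitz. Put $W^0_t=V_t/|V_t|$, and let $W_t^j$ be the normalized orthogonal projection of $W_t^{j-1}$ onto the line $\gamma^j(\cdot,t)$. Then $W_t^j=W_t^0$ for $t=0,1$.

For $j\ge1$, replace $W^j_t$ by its polygonal interpolant on a fine partition of $[0,1]$. Consecutive vectors remain nowhere orthogonal. By \eqref{eq_speed}, the speed of $[W^m_t]$ is at most $L+\eta$. Set $\Phi_t^j=W^j_t$ for even $j$, and $\Phi_t^j=(W_t^j)^\perp$ for odd $j$. Then $\det[\Phi_t^j,\Phi_t^{j-1}]$ vanishes nowhere, and $[\Phi_t^m]$ also has speed at most $L+\eta$.

{\em Step 3: discs that follow this motion.} Define
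$$
F_t(w)=\Big(I+\frac w\varepsilon\Phi_t^m\widetilde\Phi_t^m\Big)\cdots\Big(I+\frac w\varepsilon\Phi_t^1\widetilde\Phi_t^1\Big)V_t .
$$
Each factor has determinant $1$, so this is a path of discs. As $\varepsilon\to0$, the column $(\varepsilon/w)^mF_t$ converges uniformly for $|w|=1$, together with its $t$-derivative, to
$$
|V_t|\Big(\prod_{j=1}^m\det[\Phi_t^j,\Phi_t^{j-1}]\Big)\Phi_t^m .
$$
The scalar factor has no zeros. So the cost is at most $L+2\eta$ for small $\varepsilon$.

{\em Step 4: the ends.} At $t=0$, the matrices $\Phi^j_0\widetilde\Phi^j_0$ have constant entries in the basis $V_0,V_0^\perp$. Hence
$$
F_0(w)=p(w/\varepsilon)V_0+q(w/\varepsilon)V_0^\perp ,
$$
where $p,q$ are complex polynomials, independent of $\varepsilon$, with no common zero and with
$$
p(0)=1,\qquad q(0)=0,\qquad\deg p<\deg q=m .
$$
The pairs with these properties form the complement of an algebraic hypersurface in a complex affine space, which is connected. Join $(p,q)$ to $(1,w^m)$ by a polygonal curve of such pairs. This gives a path of discs of cost $O(\varepsilon)$, because on $|w|=1$ the affine coordinate $p(w/\varepsilon)/q(w/\varepsilon)$ has derivative $O(\varepsilon)$ along the curve.

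Continue with the discs $V_0+\xi w^mV_0^\perp$, as $\xi$ decreases from $\varepsilon^{-m}$ to $0$. The cost of this part is $\int_0^{\varepsilon^{-m}}(1+\xi^2)^{-1}d\xi<\pi/2$. Treat $t=1$ in the same way.

Concatenation gives a path of discs from $V_0$ to $V_1$ of cost at most $L+\pi+2\eta+O(\varepsilon)$. Apply Lemma~\ref{lem_disc}, and let $\varepsilon\to0$, then $\eta\to0$ and $L\to(n+1)\pi/2$.
\end{proof}

\begin{remark}
Theorems~\ref{thm_main} and~\ref{thm_local} do not decide whether $\ell_{\A_+}(P_1,\cdot)$ is bounded on the $\nu$-ball of radius exactly $\mopt(P_1)$. We have also not determined the additive constant in Theorem~\ref{thm_diam}, or the growth rate for plants with several inputs and outputs.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BalSas} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric. {\em Complex Anal. Oper. Theory}, 6:65--89, 2012. arXiv:1003.0108.

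\bibitem{BriAnd} T.S. Brinsmead and B.D.O. Anderson. Properties of the graph topology for scalar transfer functions. {\em Commun. Inf. Syst.}, 2:217--244, 2002.

\bibitem{CalDes} F.M. Callier and C.A. Desoer. An algebra of transfer functions for distributed linear time-invariant systems. {\em IEEE Trans. Circuits and Systems}, 25:651--662, 1978.

\bibitem{FavRas} S. Favorov and A. Rashkovskii. Almost periodicity in complex analysis. arXiv:math/0701817.

\bibitem{ForGlo} F. Forstneri\v c and J. Globevnik. Discs in pseudoconvex domains. {\em Comment. Math. Helv.}, 67:129--145, 1992.

\bibitem{Gar} J.B. Garnett. {\em Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Gro} M. Gromov. Homotopical effects of dilatation. {\em J. Differential Geom.}, 13:303--310, 1978.

\bibitem{Mil} J. Milnor. {\em Morse Theory}. Princeton University Press, 1963.

\bibitem{MorRup} R. Mortini and R. Rupp. The Bass and topological stable ranks for algebras of almost periodic functions on the real line. arXiv:1402.4825.

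\bibitem{Phi} N.C. Phillips. The rectifiable metric on the space of projections in a $C^*$-algebra. {\em Internat. J. Math.}, 3:679--698, 1992.

\bibitem{Phi2} N.C. Phillips. Factorization problems in the invertible group of a homogeneous $C^*$-algebra. {\em Pacific J. Math.}, 174:215--246, 1996.

\bibitem{RupSas} R. Rupp and A. Sasane. On two natural extensions of Vinnicombe's metric: their noncoincidence yet equivalence on stabilizable plants over $\A_+$. arXiv:1111.2467.

\bibitem{Sas0} A. Sasane. The new $\nu$-metric induces the classical gap topology. arXiv:1012.0427.

\bibitem{Sas} A. Sasane. Extension of the $\nu$-metric for stabilizable plants over $H^\infty$. arXiv:1107.5928.

\bibitem{Tre} S. Treil. The stable rank of the algebra $H^\infty$ equals $1$. {\em J. Funct. Anal.}, 109:130--154, 1992.

\bibitem{Vin} G. Vinnicombe. Frequency domain uncertainty and the graph topology. {\em IEEE Trans. Automat. Control}, 38:1371--1383, 1993.

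\end{thebibliography}

\end{document}
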